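\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Cascades of Vanishing Events and Exact Reachability\\for the Stieltjes Heat Equation}
\author{Claude}
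\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation on a compact connected Riemannian manifold, with time measured by a Stieltjes derivator $g$ and control confined to an open set $\omega$. Starting from zero, finitely many events cannot change the state outside $\overline\omega$, and ordinary time produces only states that are smooth there. We show that infinitely many events with vanishing weights can produce every $L^2$ state, and we characterize the derivators that do so for every manifold and every $\omega$. The condition is that the sum of $\log(mr^2)$, taken over the final uninterrupted run of events of weight $m>r^{-2}$, grow faster than $r$. When it holds, every target is reached along a trajectory that is super-$g$-H\"older for all exponents. When it fails, exact reachability fails on some round sphere, even with no regularity requirement. We also bound the distance over which an arbitrary clock can carry the state. For a clock consisting of one cascade with weights $m_j\sim(L/\pi j)^2$, numbered backward in time, the closure of the reachable space is exactly $L^2$ of the $L$-neighbourhood of $\omega$. For such a clock every state is reachable if waves are observable from $\omega$ in a time less than $2L$.
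\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a diffusing quantity can be acted upon only in a small region, and that its evolution is concentrated in a sequence of events. How far from the actuator can the state be changed, and which profiles can be produced there? We show that the answers depend on the events whose weights tend to zero. With suitable weights, they make the heat equation exactly controllable.

Let $M$ be a compact connected smooth Riemannian manifold, with Dirichlet conditions if it has a boundary. Let $\omega$ be a nonempty open subset of its interior, and let $B:L^2(\omega)\to L^2(M)$ be extension by zero. We consider
\begin{equation}\label{eq:system}
 x'_g=\Delta x+Bu,\qquad x(a)=0,
\end{equation}
where $g$ is a Stieltjes derivator on $[a,b]$. At an atom of $g$ of weight $m$, the state passes from $x$ to $x+m(\Delta x+Bu)$.

Our starting point is the paper of Fern\'andez \cite{F}. For a finite-dimensional system with finitely many events, the reachable space is a truncated Krylov space and does not depend on the weights \cite[Theorem~2.1]{F}. Fern\'andez shows that a vanishing weight becomes visible once trajectories are measured in the super-$g$-H\"older seminorm of \.Ilter, Duru and Koca \cite{IDK}, and he identifies the targets that keep a bounded cost. In that setting a vanishing event can only take targets away.

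For \eqref{eq:system} the Krylov description is discouraging. The Laplacian is local, so after any finite number of events the state still vanishes outside $\overline\omega$. Ordinary time has a different limitation. It carries the state everywhere, but the result is smooth outside $\overline\omega$; in one dimension the reachable states are known to be holomorphic \cite{HKT}.

Both limitations can disappear when events accumulate. The mechanism is seen by reading the event law backward. To recover the state before an event from the state after it, one divides the component of frequency $r$ by $1-mr^2$. High frequencies are therefore damped in \emph{backward} time. If the control removes the low frequencies quickly enough, any target can be traced back to zero.

Our main result says exactly when this works. Number the consecutive events at the end of the clock backward, with weights $m_1,m_2,\ldots$. Let $n(r)$ be the length of the final uninterrupted run of events heavier than $r^{-2}$. Theorem~\ref{thm:main} states that, for an arbitrary derivator, every $L^2$ state is reachable for every $M$ and every $\omega$ if and only if
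\begin{equation}\label{eq:intro-main}
 \frac1r\sum_{j=1}^{n(r)}\log(m_jr^2)\longrightarrow\infty\qquad(r\to\infty).
\end{equation}
The weights need not be monotone, and the clock may have a continuous part or dense atoms. Under \eqref{eq:intro-main} the trajectory can be chosen super-$g$-H\"older for all exponents at once.

The borderline of \eqref{eq:intro-main} is $m_j\asymp j^{-2}$, and there the equation behaves like a wave equation. If the clock consists only of a cascade with $m_j\sim(L/\pi j)^2$, Theorem~\ref{thm:critical} gives
\begin{equation}\label{eq:intro-critical}
 \overline{\text{reachable space}}=L^2\bigl(\{\dist(\cdot,\omega)<L\}\bigr).
\end{equation}
All states are reachable if, in addition, waves are observable from $\omega$ in a time less than $2L$. The upper inclusion in \eqref{eq:intro-critical} comes from a propagation bound valid for every derivator (Theorem~\ref{thm:propagation}).

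Parabolic equations with Stieltjes derivatives were studied in \cite{FT}, and the heat equation on time scales in \cite{CF}. Those papers concern the existence and representation of solutions. Control results for time-discrete heat equations, such as \cite{Z,BHL}, use finitely many steps and control either filtered data or the state up to a small remainder. We know of no earlier exact reachability result for \eqref{eq:system} from a proper subregion.

Several of our tools are classical. The dyadic construction in Section~\ref{sec:chains} adapts the Lebeau--Robbiano iteration \cite{LR}; see \cite{PWX} for a version with impulses. Concentrating spherical harmonics are a known obstruction to observability \cite{LL}, and the category argument that we combine with them goes back to Kingman \cite{K}. Section~\ref{sec:propagation} uses the wave functional calculus of \cite{CGT}. Section~\ref{sec:critical} is a transmutation argument in the sense of \cite{M,EZ}, with kernels supplied by Newton interpolation series \cite{N}. The new results are the criterion \eqref{eq:intro-main}, the propagation bound, and the identity \eqref{eq:intro-critical} with its exact counterpart.

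Section~\ref{sec:framework} fixes the notions of reachability. Section~\ref{sec:chains} constructs the controls, and Section~\ref{sec:criterion} proves the converse. Sections~\ref{sec:propagation} and~\ref{sec:critical} treat propagation and critical cascades. Section~\ref{sec:benchmark} works out power-law weights, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Stieltjes framework and two notions of reachability}\label{sec:framework}

\subsection{The clock and its terminal run}

We use the conventions of \cite{FP,F}. The derivator $g:[a,b]\to\R$ is nondecreasing and left-continuous, and $\mu$ is the measure on $[a,b)$ with $\mu([s,t))=g(t)-g(s)$. Its nonatomic part is $\mu^{\rm c}$, and an atom $\tau$ has weight $m_\tau=\mu(\{\tau\})$.

\begin{definition}[Terminal run and cascade index]\label{def:index}
Put $\tau_0=b$. If there is an atom $\tau<\tau_{j-1}$ with $\mu((\tau,\tau_{j-1}))=0$, it is unique; call it $\tau_j$ and call its weight $m_j$. Otherwise stop. The resulting sequence $\tau_1>\tau_2>\cdots$ is the \emph{terminal run}, and $q\in\{0,1,\ldots,\infty\}$ is its length. For $r>0$, let $n(r)\le q$ be the largest integer $n\ge0$ such that $m_1,\ldots,m_n>r^{-2}$. Define
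\[
 N_g(r)=\sum_{j=1}^{n(r)}\log(m_jr^2),\qquad
 \kappa(g)=\liminf_{r\to\infty}\frac{N_g(r)}r .
\]
The clock is a \emph{pure cascade} if $q=\infty$ and $\mu=\sum_jm_j\delta_{\tau_j}$.
\end{definition}

The function $N_g$ is nondecreasing. If $q<\infty$, then $N_g(r)=O(\log r)$ and $\kappa(g)=0$. If $q=\infty$, then $m_j\to0$, because the weights are summable. We shall write
\[
 p_j(z)=\prod_{l=1}^j(1+m_lz),\qquad R_j=\max_{1\le l\le j}m_l^{-1/2},
\]
with $p_0=1$. Thus $n(r)$ is the number of indices $j$ with $R_j<r$.

For an interval $J\subseteq[a,b)$, the Stieltjes exponential is the entire function
\begin{equation}\label{eq:exp}
 E_J(z)=e^{z\mu^{\rm c}(J)}\prod_{\tau\in J}(1+m_\tau z)=\sum_{n\ge0}e_n(J)z^n .
\end{equation}
Here $e_0(J)=1$, and $e_n(J)$ is the $\mu^{\otimes n}$-measure of $\{t_1<\cdots<t_n\}\subseteq J^n$. This is the Peano series of a product integral \cite{GJ}; it follows by splitting each variable into its atomic and nonatomic parts. We abbreviate $E=E_{[a,b)}$ and $e_n=e_n([a,b))$. Note that $0\le e_n(J)\le e_n\le\mu([a,b))^n/n!$.

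\subsection{Controlled dynamics with and without regularity}

Let $H=L^2(M)$ and $P=\sqrt{-\Delta}$, and let $Q_\Lambda$ be the spectral projection of $P$ onto $[0,\Lambda]$. Controls belong to $L^2(\mu;L^2(\omega))$. The adjoint $B^*$ is restriction to $\omega$. For $d>0$ put $\omega_d=\{\dist(\cdot,\omega)<d\}$, and let $d_\omega=\max_M\dist(\cdot,\omega)$.

If $\Delta\phi=z\phi$, the component of \eqref{eq:system} along $\phi$ is
\begin{equation}\label{eq:mode}
 c(t)=\int_{[a,t)}\bigl(zc(s)+\langle u(s),B^*\phi\rangle\bigr)\,d\mu(s).
\end{equation}
Picard iteration and \eqref{eq:exp} show that this equation has a unique bounded solution, and that
\[
 c(b)=\int E_{(t,b)}(z)\,\langle u(t),B^*\phi\rangle\,d\mu(t).
\]
No factor $1+m_\tau z$ needs to be invertible.

We prove negative results for a very weak notion of reachability and positive results for a very strong one. As in \cite{IDK}, $[x]_{\alpha,g}$ is the least $C$ such that $\norm{x(t)-x(s)}\le C|g(t)-g(s)|^\alpha$ for all $s,t$.

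\begin{definition}[Ordinary and regular reachability]\label{def:reach}
A state $y\in H$ belongs to $\cR_g$ if there is a control for which $c(b)=\langle y,\phi\rangle$ in \eqref{eq:mode}, for every eigenfunction $\phi$.

A \emph{regular trajectory} is a map $x:[a,b]\to H$ such that $x(t)\in\Dom\Delta$ for $\mu$-almost every $t$, $\Delta x\in L^2(\mu;H)$,
\[
 x(t)=\int_{[a,t)}(\Delta x+Bu)\,d\mu\qquad(a\le t\le b)
\]
for some control $u$, and $[x]_{\alpha,g}<\infty$ for every $\alpha>1$. The terminal states of regular trajectories form the space $\cB_g$.
\end{definition}

Clearly $\cB_g\subseteq\cR_g$. If $y\in\cR_g$ is reached with the control $u$, then
\begin{equation}\label{eq:duality}
 \langle y,\psi\rangle=\int\bigl\langle u(t),B^*E_{(t,b)}(\Delta)\psi\bigr\rangle\,d\mu(t)
\end{equation}
for every finite sum $\psi$ of eigenfunctions.

Regular trajectories will be built from sequences.

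\begin{lemma}[From event sequences to regular trajectories]\label{lem:sequence}
Assume $q=\infty$. Let $x_0\in H$, and for $j\ge1$ let $x_j\in\Dom\Delta$ and $u_j\in L^2(\omega)$ satisfy
\begin{gather}
 x_{j-1}=x_j+m_j(\Delta x_j+Bu_j),\label{eq:event}\\
 \norm{x_{j-1}}+\norm{x_j}+\norm{u_j}\le Ce^{-c/\sqrt{m_j}},\label{eq:decay}
\end{gather}
with $C,c>0$ independent of $j$. Then $x_0\in\cB_g$.
\end{lemma}

\begin{proof}
Let $x=x_0$ on $(\tau_1,b]$, $x=x_j$ on $(\tau_{j+1},\tau_j]$, and $x=0$ on $[a,\lim_j\tau_j]$. Let $u(\tau_j)=u_j$, and let $u=0$ elsewhere. By \eqref{eq:decay}, $x_j\to0$ and $\norm{x_{j-1}-x_j}\le C_\alpha m_j^\alpha$ for every $\alpha\ge1$. In particular $u_j$ and $\Delta x_j$ are bounded. The integral equation is the telescoping identity $x(t)=\sum_{\tau_j<t}(x_{j-1}-x_j)$. Finally, as in \cite[Theorem~3.3]{IDK},
\[
 \norm{x(t)-x(s)}\le C_\alpha\sum_{s\le\tau_j<t}m_j^\alpha\le C_\alpha(g(t)-g(s))^\alpha\qquad(s<t).\qedhere
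\]
\end{proof}

\section{Infinite Krylov chains}\label{sec:chains}

The geometry enters through the spectral inequality of Lebeau--Robbiano, Jerison--Lebeau and Lebeau--Zuazua \cite{LR,JL,LZ}; see also \cite[(9)]{LL}. For every $M$ and $\omega$ as above there are $C_0\ge1$ and $K>0$ such that
\begin{equation}\label{eq:spectral}
 \norm\phi\le C_0e^{K\Lambda}\norm{B^*\phi}\qquad(\Lambda>0,\ \phi\in\Ran Q_\Lambda).
\end{equation}
We first use it to build an object that does not involve the clock. The weights are introduced afterwards.

\subsection{Inverting the Laplacian modulo the input range}

In finite dimensions, a reachable target is a finite sum of vectors $A^nBv_n$. The next lemma provides an infinite substitute. The vector $y_n$ plays the role of $\Delta^{-n}y$, and the freedom to modify it inside $\omega$ makes it factorially small.

\begin{lemma}[Weight-independent chain]\label{lem:chain}
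For every $y\in H$ there are $y_n\in\Dom\Delta$ $(n\ge1)$ and $v_n\in L^2(\omega)$ $(n\ge0)$, depending linearly on $y_0=y$, such that
\begin{equation}\label{eq:chain}
 y_{n-1}=\Delta y_n+Bv_{n-1},\qquad
 \norm{y_n}+\norm{v_{n-1}}\le C\,\frac{(11K/2)^{2n}}{(n!)^2}\norm y\qquad(n\ge1).
\end{equation}
The constant $C$ depends only on $C_0$ and $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:spectral} and duality, there is a linear map $V_\Lambda:H\to L^2(\omega)$ with $Q_\Lambda BV_\Lambda=Q_\Lambda$ and $\norm{V_\Lambda}\le C_0e^{K\Lambda}$. Let $s=2^k$ with $k\ge0$, and suppose that $y_{s-1}$ is defined. Put
\[
 \Lambda=s/K,\qquad v_{s-1}=V_\Lambda y_{s-1},\qquad w=y_{s-1}-Bv_{s-1}.
\]
Then $Q_\Lambda w=0$, so negative powers of $\Delta$ act on $w$. Also $\norm w\le2C_0e^s\norm{y_{s-1}}$. Define
\[
 y_n=\Delta^{-(n-s+1)}w\quad(s\le n<2s),\qquad v_n=0\quad(s\le n<2s-1).
\]
This gives the identity in \eqref{eq:chain}. Since $\Lambda\ge l/(2K)$ for $l<2s$,
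\[
 \norm{y_n}\le2C_0e^s\norm{y_{s-1}}\prod_{l=s}^n\Bigl(\frac{2K}l\Bigr)^2\qquad(s\le n<2s).
\]
Multiplying over the dyadic blocks, we obtain for $2^k\le n<2^{k+1}$
\[
 \norm{y_n}\le Y_n:=(2C_0)^{k+1}e^{2^{k+1}-1}\frac{(2K)^{2n}}{(n!)^2}\norm y,
 \qquad \norm{v_{n-1}}\le\Bigl(\frac n{2K}\Bigr)^2Y_n .
\]
Now $e^{2^{k+1}}\le e^{2n}$, the factor $(2C_0)^{k+1}$ grows polynomially in $n$, and $2e<11/2$. The estimate follows.
\end{proof}

\subsection{Realizing a chain on the terminal run}

Without control, the state before the last $j$ events would be $p_j(\Delta)^{-1}y$. This expression is singular when some $1/m_l$ is an eigenvalue of $-\Delta$. We expand it in powers of $\Delta^{-1}$ and replace $\Delta^{-n}y$ by $y_n$. The resulting series converges whether or not such resonances occur.

\begin{theorem}[Exact regular reachability]\label{thm:sufficient}
Let $g$ be any derivator with $\kappa(g)>16K$, where $K$ satisfies \eqref{eq:spectral}. Then $\cB_g=H$. Each $y\in H$ is the terminal state $x_0$ of a solution of \eqref{eq:event} that depends linearly on $y$ and satisfies
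\[
 \norm{x_{j-1}}+\norm{x_j}+\norm{u_j}\le C\exp\Bigl(-\frac K{3\sqrt{m_j}}\Bigr)\norm y\qquad(j\ge1),
\]
with $C$ independent of $j$ and $y$.
\end{theorem}

\begin{proof}
Since $\kappa(g)>0$, the terminal run is infinite. For large $|z|$ write
\[
 \frac1{p_j(z)}=\sum_{n\ge0}c_{j,n}z^{-n}.
\]
Then $c_{0,0}=1$ and $c_{0,n}=0$ for $n\ge1$. For $j\ge1$ we have $c_{j,0}=0$ and
\[
 c_{j,n}+m_jc_{j,n+1}=c_{j-1,n},\qquad
 c_{j,n}=(-1)^{n-j}\sum_{\substack{k_1+\cdots+k_j=n\\k_1,\ldots,k_j\ge1}}\ \prod_{l=1}^jm_l^{-k_l}.
\]
The sum has at most $2^n$ terms. If $r\ge R_j$ and $l\le j$, then $m_lr^2\ge1$, so $m_l^{-k_l}\le r^{2k_l}/(m_lr^2)$. Hence
\begin{equation}\label{eq:coeff}
 |c_{j,n}|\le(2r^2)^n\prod_{l=1}^j(m_lr^2)^{-1}\qquad(r\ge R_j).
\end{equation}

\emph{The event law.} Take the chain of Lemma~\ref{lem:chain} and define
\[
 x_j=\sum_{n\ge0}c_{j,n}y_n,\qquad u_j=\sum_{n\ge1}c_{j,n}v_{n-1}.
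\]
Thus $x_0=y$. These series converge absolutely by \eqref{eq:chain} and \eqref{eq:coeff}, and so does $\sum_{n\ge1}c_{j,n}y_{n-1}$. Since $\Delta$ is closed, for $j\ge1$ we get $x_j\in\Dom\Delta$ and
\[
 \Delta x_j+Bu_j=\sum_{n\ge0}c_{j,n+1}y_n .
\]
The recurrence for the coefficients now gives \eqref{eq:event}.

\emph{The decay.} The inequality $\sum_n(t^n/n!)^2\le e^{2t}$ for $t\ge0$, together with \eqref{eq:chain} and \eqref{eq:coeff}, yields
\begin{equation}\label{eq:state-bound}
 \norm{x_j}+\norm{u_j}\le C\norm y\,e^{11\sqrt2Kr}\prod_{l=1}^j(m_lr^2)^{-1}\qquad(r\ge R_j).
\end{equation}
The same bound holds for $x_0$, with an empty product. Fix $j\ge1$, take $r=R_j$, and apply \eqref{eq:state-bound} at the indices $j-1$ and $j$. We have $n(r)\le j-1$ and $m_lr^2\ge1$ for $l\le j$. Both products are therefore at most $e^{-N_g(r)}\le Ce^{-16Kr}$. Since $11\sqrt2<16-\frac13$ and $r\ge m_j^{-1/2}$, the stated estimate follows. Lemma~\ref{lem:sequence} completes the proof.
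\end{proof}

\section{Vanishing events: the exact criterion}\label{sec:criterion}

Theorem~\ref{thm:sufficient} uses only the terminal run, and at frequency $r$ it counts only the events that come after the last light one. We now show that both restrictions are forced.

\subsection{Why a light event hides the earlier clock}

The largest amplification that the clock offers at frequency $r$ is
\[
 \Theta(r)=\sup_{a\le t\le b}\bigl|E_{(t,b)}(-r^2)\bigr|\ge1.
\]
This function is continuous, since the bounds $e_n(J)\le e_n$ make the functions $E_J$ locally uniformly Lipschitz. An event of weight $r^{-2}$ annihilates the frequency $r$, so nothing that precedes it contributes to $\Theta(r)$.

\begin{lemma}[Frequencies of small amplification]\label{lem:theta}
For every derivator,
\[
 \liminf_{r\to\infty}\frac{\log\Theta(r)}r\le\kappa(g).
\]
\end{lemma}

\begin{proof}
\emph{Infinite terminal run.} Let $\rho_1<\rho_2<\cdots$ be the distinct values of $R_j$. On $(\rho_k,\rho_{k+1}]$ the integer $n(r)$ is constant, so $N_g$ is concave there. Moreover $N_g(\rho_k+)\ge N_g(\rho_k)$. A bound $N_g(\rho_k)\ge C\rho_k$ for all large $k$ thus implies $N_g(r)\ge Cr$ for all large $r$. Consequently
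\[
 \kappa(g)=\liminf_{k\to\infty}N_g(\rho_k)/\rho_k .
\]
Take $r=\rho_k$ and $n=n(r)$. Then $m_{n+1}=r^{-2}$, so $E_{(t,b)}(-r^2)=0$ for $t<\tau_{n+1}$. For $t\ge\tau_{n+1}$ we have $E_{(t,b)}=p_j$ for some $j\le n$, and
\[
 |p_j(-r^2)|=\prod_{l\le j}(m_lr^2-1)\le e^{N_g(r)}.
\]
Hence $\log\Theta(\rho_k)\le N_g(\rho_k)$.

\emph{Finite terminal run.} It suffices to find arbitrarily large $r$ with $\Theta(r)\le Cr^{2q}$. Put
\[
 t_*=\inf\{t\in[a,\tau_q]:\mu([t,\tau_q))=0\}.
\]
Maximality of the run gives $\mu([t_*,\tau_q))=0$. For $t\ge t_*$, the function $E_{(t,b)}$ is one of $p_0,\ldots,p_q$. For $t<t_*$, it equals $E_{(t,t_*)}p_q$. If $t_*=a$ we are done. Otherwise $\mu((s,t_*))>0$ for every $s<t_*$, and we need arbitrarily large $r$ such that
\begin{equation}\label{eq:contractive}
 |E_{(t,t_*)}(-r^2)|\le1\qquad\text{for all }t<t_* .
\end{equation}

Suppose first that every interval $(s,t_*)$ contains an atom. Choose an atom $\tau$ of maximal weight in $(s,t_*)$ and put $r=m_\tau^{-1/2}$. Then $r\to\infty$ as $s\uparrow t_*$. For $t<\tau$, the product in \eqref{eq:exp} has a zero factor. For $t\ge\tau$, all its factors lie in $[0,1]$. This proves \eqref{eq:contractive}.

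Suppose instead that some $(s,t_*)$ contains no atom, and let $\delta>0$ be its measure. For $t\ge s$, \eqref{eq:contractive} is immediate. For $t<s$,
\[
 |E_{(t,t_*)}(-r^2)|\le e^{-\delta r^2}\prod_\tau(1+m_\tau r^2)=e^{-\delta r^2+o(r^2)},
\]
where the product runs over all atoms and the last step uses dominated convergence. Thus \eqref{eq:contractive} holds for all large $r$.
\end{proof}

\subsection{Tuning a sphere to the clock}

The frequencies just found may be isolated, and the spectrum of a given manifold may avoid them. Changing the scale of the manifold removes this difficulty.

\begin{proposition}[Spherical obstruction]\label{prop:sphere}
Let $\kappa(g)<\infty$. There is a dense set of radii $\varrho>0$ with the following property. If $M$ is the round two-sphere of radius $\varrho$, $\omega$ is a cap of angular radius $\delta<\pi/2$, and $\cR_g=H$, then
\[
 \kappa(g)\ge\varrho\log\frac1{\sin\delta}.
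\]
\end{proposition}

\begin{proof}
Put $\xi_l=\sqrt{l(l+1)}$. In spherical coordinates centred at the cap, $\sin^l\vartheta\cos l\varphi$ is an eigenfunction of $P$ with eigenvalue $\xi_l/\varrho$. Its norm is at least $cl^{-1/4}$. Its normalization $\phi_l$ therefore satisfies $\norm{B^*\phi_l}\le Cl^{1/4}\sin^l\delta$.

Assume $\cR_g=H$. By \eqref{eq:duality}, every $y\in H$ obeys
\[
 |\langle y,\phi_l\rangle|\le C_y\,\Theta(\xi_l/\varrho)\,l^{1/4}\sin^l\delta\qquad(l\ge1).
\]
The uniform boundedness principle gives $1\le C\,\Theta(\xi_l/\varrho)\,l^{1/4}\sin^l\delta$. Hence, for every radius,
\begin{equation}\label{eq:sphere-lower}
 \liminf_{l\to\infty}\frac{\log\Theta(\xi_l/\varrho)}{\xi_l/\varrho}\ge\varrho\log\frac1{\sin\delta}.
\end{equation}

For $k\ge1$, the set $U_k=\{r>0:\log\Theta(r)<(\kappa(g)+1/k)r\}$ is open, and it is unbounded by Lemma~\ref{lem:theta}. Consider the open set
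\[
 O_k=\{\varrho>0:\xi_l/\varrho\in U_k\text{ for some }l\ge k\}.
\]
It is dense. Indeed, if $0<\varrho_1<\varrho_2$, the intervals $(\xi_l/\varrho_2,\xi_l/\varrho_1)$ with $l\ge k$ cover a half-line, because $\xi_{l+1}/\xi_l\to1$. One of them must meet $U_k$. By Baire's theorem, $\bigcap_kO_k$ is dense. For $\varrho$ in this intersection, the left side of \eqref{eq:sphere-lower} is at most $\kappa(g)$.
\end{proof}

\begin{theorem}[Characterization of exact reachability in all geometries]\label{thm:main}
For an arbitrary derivator $g$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\kappa(g)=\infty$;
\item[\rm(ii)] $\cB_g=L^2(M)$ for every compact connected $M$ and every nonempty open $\omega$;
\item[\rm(iii)] $\cR_g=L^2(M)$ for every round two-sphere $M$, of any radius, and every cap $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sufficient} shows that (i) implies (ii), and (ii) contains (iii). If $\kappa(g)<\infty$, take a radius from Proposition~\ref{prop:sphere} and a sufficiently small cap. Then (iii) fails.
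\end{proof}

The equivalence of (ii) and (iii) contrasts with the singular limit in \cite{F}, where a regularity requirement can remove reachable targets. A clock that reaches every state in every geometry does so along regular trajectories. The linear dependence on $K$ in Theorem~\ref{thm:sufficient} also has the right order. For small caps one may take $K\le C\varrho\log(1/\delta)$ by \cite[Theorem~1.15]{LL}, which matches Proposition~\ref{prop:sphere} up to a constant.

\begin{example}[Size and order of the weights]\label{ex:weights}
If $q=\infty$ and $j^2m_j\to\infty$, then $\kappa(g)=\infty$. Indeed, for any $C$ and all large $r$, each $j\le Cr$ satisfies $m_jr^2\ge4$, so $N_g(r)\ge\lfloor Cr\rfloor\log4$. This covers $m_j=j^{-3/2}$, whatever the clock does before the cascade.

The same weights arranged to accumulate at the terminal time give $q=0$ and $\kappa(g)=0$. A sparse set of light events has the same effect. Keep the original order, but replace $m_j$ by $j^{-3}$ when $j$ is a power of two. For these $j$ and $r=j^{3/2}$ we have $N_g(r)\le3j\log j=o(r)$, so again $\kappa(g)=0$.
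\end{example}

\section{Finite propagation for an arbitrary clock}\label{sec:propagation}

We next ask how far the state can travel. The relevant quantities are
\[
 \sigma_-(g)=\liminf_{r\to\infty}\frac{\log E(r^2)}r,\qquad
 \sigma_+(g)=\limsup_{r\to\infty}\frac{\log E(r^2)}r .
\]
They do not depend on the order of the events. Both are infinite if $\mu^{\rm c}\ne0$, in agreement with the infinite speed of ordinary diffusion.

\begin{theorem}[Propagation radius]\label{thm:propagation}
For every derivator, each $y\in\cR_g$ vanishes almost everywhere on the set
\[
 \bigl\{\dist(\cdot,\omega)>\min\{\sigma_+(g),\sqrt2\,\sigma_-(g)\}\bigr\}.
\]
\end{theorem}

\begin{proof}
Assume $\mu\ne0$, the other case being trivial. Fix $d$ larger than the minimum in the statement, and let $\phi\in H$ vanish on $\omega_d$. We must show that $\langle y,\phi\rangle=0$. Finite speed of propagation for the wave equation gives $B^*\cos(sP)\phi=0$ for $|s|<d$.

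Let $k$ be a smooth even real function with integrable derivatives, and suppose that
\[
 W_k(s):=\sum_{n\ge0}e_n|k^{(2n)}(s)|
\]
is integrable. Put $\psi=\widehat k(P)\phi=\int k(s)\cos(sP)\phi\,ds$. Then $\Delta^n\psi=\int k^{(2n)}(s)\cos(sP)\phi\,ds$, so $\sum_ne_n\norm{\Delta^n\psi}<\infty$. Apply \eqref{eq:duality} to $Q_\Lambda\psi$, expand the exponential, and let $\Lambda\to\infty$. Dominated convergence yields
\begin{equation}\label{eq:tail}
 |\langle y,\widehat k(P)\phi\rangle|
 \le\norm u_{L^1(\mu)}\sum_ne_n\norm{B^*\Delta^n\psi}
 \le\norm u_{L^1(\mu)}\norm\phi\int_{|s|\ge d}W_k(s)\,ds .
\end{equation}
It remains to find kernels for which $\widehat k\to1$ pointwise and boundedly, while the last integral tends to zero.

\emph{The case $d>\sigma_+(g)$.} Choose $\sigma_+(g)<\rho_0<\rho_1<\rho_2<d$. From $E(r^2)\le Ce^{\rho_0r}$ and Stirling's formula we get
\[
 e_n\le C\inf_{r>0}e^{\rho_0r}r^{-2n}\le C'\rho_1^{2n}/(2n)! .
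\]
For an entire function $k$, Cauchy's estimates then give
\begin{equation}\label{eq:cauchy}
 W_k(s)\le C\max_{|z-s|\le\rho_2}|k(z)|.
\end{equation}
When $|s|\ge d$, this disc lies in the double sector $|\arg(\pm z)|\le\vartheta$, where $\vartheta=\arcsin(\rho_2/d)<\pi/2$.

For $0<\beta<1$, the Mittag-Leffler function $\mathsf M_\beta(w)=\sum_nw^n/\Gamma(1+\beta n)$ is entire and satisfies $|\mathsf M_\beta(w)|\le C/(1+|w|)$ on $\beta\pi\le|\arg w|\le\pi$ \cite[Theorem~1.6]{P}. Take $\beta\pi<\pi-2\vartheta$ and put $k(z)=c\,\mathsf M_\beta(-z^2)^2$. This function is even, nonnegative on $\R$, and $O((1+|z|)^{-4})$ in the double sector. Choose $c$ so that $\int_\R k=1$, and set $k_\nu(z)=\nu k(\nu z)$. By \eqref{eq:cauchy}, $W_{k_\nu}$ is locally bounded and
\[
 W_{k_\nu}(s)\le C\nu^{-3}(|s|-\rho_2)^{-4}\qquad(|s|\ge d).
\]
Cauchy's estimates also show that every derivative of $k_\nu$ is integrable. Now let $\nu\to\infty$ in \eqref{eq:tail}.

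\emph{The case $d>\sqrt2\,\sigma_-(g)$.} Choose $\rho>\sigma_-(g)$ and $\eps>0$ with $d^2>(2+\eps)\rho^2$. There are arbitrarily large $r$ with $\log E(r^2)\le\rho r$. The function $\log E$ is increasing and concave on $[0,\infty)$ and vanishes at zero. Its tangent at $r^2$ therefore gives
\[
 \log E(z)\le\gamma_0+\gamma_1z\quad(z\ge0),\qquad
 \gamma_0\ge0,\quad\gamma_1>0,\quad\gamma_0+\gamma_1r^2\le\rho r .
\]
In particular $4\gamma_0\gamma_1\le\rho^2$ and $\gamma_1\le\rho/r$.

Take the Gaussian kernel with $\widehat k(\zeta)=e^{-h\zeta^2}$, where $h=(1+\eps)\gamma_1$. In the inversion formula for $k^{(2n)}(s)$, move the contour to $\operatorname{Im}\zeta=\eta=s/(2h+2\gamma_1)$. Summing over $n$ gives
\[
 W_k(s)\le\frac{e^{-s\eta+h\eta^2}}{2\pi}\int_\R E(\xi^2+\eta^2)e^{-h\xi^2}\,d\xi
 \le\frac1{2\sqrt{\pi\eps\gamma_1}}\exp\Bigl(\gamma_0-\frac{s^2}{4(2+\eps)\gamma_1}\Bigr).
\]
Thus $W_k$ is integrable, and
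\[
 \int_{|s|\ge d}W_k\le\sqrt{\frac{2+\eps}\eps}\,
 \exp\Bigl(\frac1{4\gamma_1}\Bigl(\rho^2-\frac{d^2}{2+\eps}\Bigr)\Bigr).
\]
As $r\to\infty$ along the chosen values, $\gamma_1$ and $h$ tend to zero. The right side tends to zero as well, and \eqref{eq:tail} gives $\langle y,\phi\rangle=0$.
\end{proof}

\section{Critical cascades and the wave equation}\label{sec:critical}

For the pure cascade $m_j=(L/\pi j)^2$, Euler's product gives $E(-r^2)=\sin(Lr)/(Lr)$. Up to the factor $1/L$, this is a wave propagator at time $L$. We show that the connection survives under the sole assumption
\begin{equation}\label{eq:critical}
 q=\infty,\qquad j^2m_j\longrightarrow(L/\pi)^2,\qquad0<L<\infty .
\end{equation}
Neither monotonicity nor a rate of convergence is required.

\subsection{Interpolating the wave propagator}

Put $r_j=m_j^{-1/2}$. Define even entire functions of $\zeta$ by
\begin{equation}\label{eq:F}
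 F_0(s,\zeta)=\cos s\zeta,\qquad
 F_j(s,\zeta)=\frac{F_{j-1}(s,\zeta)-F_{j-1}(s,r_j)}{1-m_j\zeta^2}.
\end{equation}
This is the backward event law, in which the control subtracts the constant needed to cancel the resonance.

We need one explicit family. For $j\ge0$ let
\begin{equation}\label{eq:cos}
 k_j(s)=4^j\binom{2j}j^{-1}\cos^{2j}(s/2)\,\mathbf 1_{[-\pi,\pi]}(s).
\end{equation}
For $j\ge1$, the function $k_j$ lies in $H^2(\R)$, and differentiation gives $k_j+j^{-2}k_j''=k_{j-1}$. Taking Fourier transforms, we find
\[
 \frac{\widehat k_j(\zeta)}{2\pi}=G_j(\zeta):=\prod_{l>j}\Bigl(1-\frac{\zeta^2}{l^2}\Bigr).
\]
Since $k_j$ is even and nonnegative, it follows that
\begin{equation}\label{eq:G}
 |G_j(\xi)|\le1\quad(j\ge0),\qquad
 |G_j(\xi+\ii Y)|\le G_j(\ii Y)\le e^{Y^2/j}\quad(j\ge1)
\end{equation}
for real $\xi$ and $Y$.

\begin{lemma}[Exponential decay below the critical time]\label{lem:F}
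Assume \eqref{eq:critical} and let $0<S<L$. There are $C,c>0$ such that
\[
 |F_j(s,\xi)|\le Ce^{-cj}\qquad(j\ge0,\ 0\le s\le S,\ \xi\in\R).
\]
\end{lemma}

\begin{proof}
After rescaling $s$, $\zeta$ and the weights, we may assume $L=\pi$. Then $r_j/j\to1$. For $j\ge1$, iteration of \eqref{eq:F} gives
\[
 F_j(s,\zeta)=\frac{\cos s\zeta-T_j(s,\zeta)}{p_j(-\zeta^2)},
\]
where $T_j$ is a polynomial in $\zeta$ of degree at most $2j-2$. Thus $F_j=O(|\zeta|^{-2})$ at infinity in any strip $\Sigma=\{|\operatorname{Im}\zeta|<Y\}$, and Cauchy's formula applies on $\partial\Sigma$. The term containing $T_j$ contributes zero, as one sees by closing each line in the half-plane away from the real axis. Hence
\[
 F_j(s,\xi)=\frac1{2\pi\ii}\int_{\partial\Sigma}\frac{\cos s\zeta}{p_j(-\zeta^2)(\zeta-\xi)}\,d\zeta .
\]
In particular $F_j$ is continuous in $s$, and
\begin{equation}\label{eq:hermite}
 |F_j(s,\xi)|\le\frac{e^{SY}}{\pi Y}\int_{\operatorname{Im}\zeta=Y}\frac{|d\zeta|}{|p_j(-\zeta^2)|}.
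\end{equation}
This is a finite bound for each fixed $j$, so only large $j$ need be considered.

Take $\eta=(\pi-S)/2$ and $Y=\eta j$, and let $\operatorname{Im}\zeta=Y$. We compare $p_j(-\zeta^2)$ with $\Pi_j(\zeta)=\prod_{l\le j}(1-\zeta^2/l^2)$. The numbers $\eps_j=j^{-1}\max_{l\le j}|r_l-l|$ tend to zero. For $l\le j$ and $j$ large,
\[
 \Bigl|\frac{1-m_l\zeta^2}{1-\zeta^2/l^2}\Bigr|
 =\frac{l^2}{r_l^2}\,\Bigl|1+\frac{r_l-l}{l-\zeta}\Bigr|\,\Bigl|1+\frac{r_l-l}{l+\zeta}\Bigr|
 \ge\frac{l^2}{r_l^2}\Bigl(1-\frac{\eps_j}\eta\Bigr)^2 .
\]
Therefore $|p_j(-\zeta^2)|\ge e^{-o(j)}|\Pi_j(\zeta)|$, uniformly on the line.

Next, $\Pi_{j-2}G_{j-2}=\sin(\pi\zeta)/(\pi\zeta)$ and $|\sin\pi\zeta|\ge\sinh\pi Y$. By \eqref{eq:G},
\[
 |\Pi_{j-2}(\zeta)|\ge\frac{\sinh\pi Y}{\pi|\zeta|}\,e^{-Y^2/(j-2)}.
\]
For $l\le j$ we have $|\zeta|\le(1+1/\eta)|\zeta\pm l|$. Each of the two remaining factors of $\Pi_j$ thus has modulus at least $c|\zeta|^2/j^2$. Altogether,
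\[
 |p_j(-\zeta^2)|\ge|\zeta|^3\exp\bigl((\pi\eta-\eta^2)j-o(j)\bigr).
\]
Substitution in \eqref{eq:hermite} gives $|F_j(s,\xi)|\le\exp(-\eta^2j+o(j))$.
\end{proof}

\begin{proposition}[Transmutation of wave controls]\label{prop:transmutation}
Assume \eqref{eq:critical}. If $0<S<L$ and $f\in L^2(0,S;L^2(\omega))$, then
\[
 \int_0^S\cos(sP)Bf(s)\,ds\in\cB_g .
\]
\end{proposition}

\begin{proof}
Define
\[
 x_j=\int_0^SF_j(s,P)Bf(s)\,ds,\qquad
 u_j=\frac1{m_j}\int_0^SF_{j-1}(s,r_j)f(s)\,ds .
\]
For $j\ge1$, \eqref{eq:F} and Lemma~\ref{lem:F} show that $\xi^2F_j(s,\xi)$ is bounded. Hence $x_j\in\Dom\Delta$, and \eqref{eq:F} becomes $(I+m_j\Delta)x_j=x_{j-1}-m_jBu_j$. The same lemma gives \eqref{eq:decay}, because $m_j\asymp j^{-2}$. Now apply Lemma~\ref{lem:sequence}.
\end{proof}

\subsection{The reachable region}

We use two results on waves. The first is Tataru's unique continuation theorem, in its global form \cite{T,KKL}: a smooth solution of the wave equation on $(-S,S)\times M$ that vanishes on $(-S,S)\times\omega$ vanishes on $\{0\}\times\omega_S$. The second is the theorem of Bardos, Lebeau and Rauch \cite{BLR}. It gives
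\begin{equation}\label{eq:wave-obs}
 \norm\phi^2\le C\int_{-S}^S\norm{B^*\cos(sP)\phi}^2\,ds\qquad(\phi\in H)
\end{equation}
whenever every generalized geodesic of length $2S$ meets $\omega$, provided that geodesics have no contact of infinite order with $\partial M$.

\begin{theorem}[Reachability for a critical cascade]\label{thm:critical}
Let $g$ be a pure cascade satisfying \eqref{eq:critical}. Then
\[
 \overline{\cB_g}=\overline{\cR_g}=L^2(\omega_L).
\]
In particular, these spaces equal $H$ if and only if $L\ge d_\omega$. If \eqref{eq:wave-obs} holds for some $S<L$, then $\cB_g=H$.
\end{theorem}

\begin{proof}
\emph{No state travels farther than $L$.} Let $L'>L$. All but finitely many weights are at most $(L'/\pi j)^2$, so Euler's product gives $E(r^2)\le C(1+r)^Ce^{L'r}$. Hence $\sigma_+(g)\le L$, and Theorem~\ref{thm:propagation} shows that reachable states vanish where $\dist(\cdot,\omega)>L$. The level set $\{\dist(\cdot,\omega)=L\}$ is null. Indeed, the gradient of the distance has norm one almost everywhere outside $\overline\omega$, whereas the gradient of a Lipschitz function vanishes almost everywhere on each level set. Thus $\cR_g\subseteq L^2(\omega_L)$.

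\emph{Regular trajectories fill this region.} Let $\phi$ be orthogonal to $\cB_g$. By Proposition~\ref{prop:transmutation} and evenness, $B^*\cos(sP)\phi=0$ for $|s|<L$. Let $k$ be a smooth even probability density supported in $(-\eps,\eps)$. The smooth wave
\[
 \cos(sP)\widehat k(P)\phi=\int k(t)\cos((s-t)P)\phi\,dt
\]
vanishes on $\omega$ for $|s|<L-\eps$. Unique continuation gives $\widehat k(P)\phi=0$ on $\omega_{L-\eps}$. Letting $\eps\to0$, we obtain $\phi=0$ on $\omega_L$. Hence $L^2(\omega_L)\subseteq\overline{\cB_g}$.

\emph{Exact reachability.} Inequality \eqref{eq:wave-obs} says that the adjoint of $f\mapsto\int_0^S\cos(sP)Bf(s)\,ds$ is bounded below. That map is then onto $H$, and its range lies in $\cB_g$ by Proposition~\ref{prop:transmutation}.
\end{proof}

\begin{remark}[Density does not imply exactness]\label{rem:gap}
For the clocks of Theorem~\ref{thm:critical},
\[
 \log\Theta(r)\le\sum_j\log^+(m_jr^2)\le(2L/\pi+o(1))r .
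\]
Take the unit sphere and a cap of angular radius $\delta<\pi/2$. If $\pi\le L<\frac\pi2\log(1/\sin\delta)$, then $\cB_g$ is dense in $H$, but \eqref{eq:sphere-lower} shows that $\cR_g\ne H$.
\end{remark}

\section{Power-law benchmark}\label{sec:benchmark}

Power-law weights display all three regimes. In the first regime the initial state can be prescribed as well.

\begin{corollary}[Three regimes]\label{cor:power}
Let $g$ be a pure cascade with $m_j=\lambda j^{-p}$, where $\lambda>0$ and $p>1$.
\begin{enumerate}
\item[\rm(i)] If $p<2$, then $\cB_g=H$ for every $M$ and $\omega$. Moreover, for all $x_{\rm in},y\in H$ there is a solution of \eqref{eq:event}, with bounded controls, such that $x_0=y$ and $x_j\to x_{\rm in}$ in $H$.
\item[\rm(ii)] If $p=2$, then $\overline{\cB_g}=\overline{\cR_g}=L^2(\omega_L)$ with $L=\pi\sqrt\lambda$. When $M$ is an interval, $\cB_g=H$ for $L>d_\omega$, and $\cR_g$ is not dense for $L<d_\omega$.
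\item[\rm(iii)] If $p>2$, then $L^2(\omega)\subseteq\cB_g\subseteq\cR_g\subseteq L^2(\overline\omega)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (iii), the last event alone reaches $L^2(\omega)$. Comparison with Euler's product gives $\sigma_+(g)=0$, so Theorem~\ref{thm:propagation} applies. Part (ii) follows from Theorem~\ref{thm:critical}, since on an interval every reflected ray longer than $2d_\omega$ meets $\omega$. The first assertion of (i) follows from Theorem~\ref{thm:main} and Example~\ref{ex:weights}.

To prescribe the initial state, we show that
\begin{equation}\label{eq:free}
 \Bigl|\prod_{l>j}(1-m_l\xi^2)\Bigr|\le1\qquad(j\ge0,\ \xi\ge0).
\end{equation}
This is clear if $\xi<r_1$. Otherwise choose $n$ with $r_n\le\xi<r_{n+1}$, and put $c=r_n/n$. The sequence $r_l$ increases and $r_l/l$ decreases. Thus $cl\le r_l\le\xi$ for $l\le n$, and $\xi<r_l\le cl$ for $l>n$. In both cases $|1-m_l\xi^2|\le|1-\xi^2/(cl)^2|$. The product is at most $|G_j(\xi/c)|$ in modulus, and \eqref{eq:G} proves \eqref{eq:free}.

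The states $z_j=\prod_{l>j}(I+m_l\Delta)x_{\rm in}$, defined by the functional calculus, therefore belong to $H$. They converge to $x_{\rm in}$ by dominated convergence. They satisfy $z_{j-1}=(I+m_j\Delta)z_j$ in each mode, so $z_j\in\Dom\Delta$ for $j\ge1$. Add to them the sequence given by Theorem~\ref{thm:sufficient} for the target $y-z_0$.
\end{proof}

\begin{example}[A discontinuity produced at a distance]\label{ex:step}
Let $M=[0,\ell]$ and $\omega=(0,\delta)$, with $0<\delta<\pi<\ell$, and take the pure cascade $m_j=j^{-2}$. Choose a smooth function $\chi$ equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\ell]$. With $k_j$ from \eqref{eq:cos}, now read as a function of position, put
\[
 x_j=\chi k_j,\qquad u_j=-2\chi'k_j'-\chi''k_j .
\]
The identity $k_j+j^{-2}k_j''=k_{j-1}$ gives \eqref{eq:event}. The controls vanish outside $\omega$, and
\[
 \norm{x_j}+\norm{u_j}\le Cj^2\cos^{2j}(\delta/4)\qquad(j\ge1).
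\]
By Lemma~\ref{lem:sequence}, this is a regular trajectory from zero to
\[
 x_0=\chi\,\mathbf 1_{[0,\pi]}.
\]
The terminal state has a jump at distance $\pi-\delta$ from the control region. Neither a finite set of events nor ordinary time can produce it.
\end{example}

\section{Discussion and conclusions}\label{sec:discussion}

For finite-dimensional systems with finitely many events, ordinary reachability depends on the number of events and ignores their weights. For the heat equation, the decay of the weights is decisive. Among power-law cascades, fast decay confines the state to the control region, as the Krylov spaces suggest. Decay like $j^{-2}$ carries it a definite distance, and slower decay makes every state reachable. For a general clock, the index $\kappa(g)$ decides whether exact reachability holds in all geometries.

The effect relies on the forward jump law of Stieltjes dynamics. Each event amplifies high frequencies, as an explicit Euler step does outside its stability range. The controls keep the trajectory regular through exact cancellations. We make no claim of robustness to errors in the controls or the weights, nor about a physical realization of the model.

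Two questions remain open. Theorem~\ref{thm:main} concerns all geometries simultaneously, and on a fixed manifold a light event may be harmless because it misses the spectrum. A criterion for a fixed pair $(M,\omega)$ and an arbitrary clock would have to take this into account. For critical cascades we have found the threshold for density in every geometry and the threshold for exact reachability on an interval. Remark~\ref{rem:gap} shows that the two can differ, and we have not determined the second one in general.

\end{document}
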